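# Dynamic Allocation in Poisson Networks and a Quasipolynomial Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run control of any number of buffers driven by independent Poisson streams, where each event is observed and then answered by an action with a known effect. This class contains the minimax allocation model of Barros and Frenk, without its restriction to static random policies, and also multihop networks with controlled routing and scheduling. Assume that the spare capacity is positive and that linear functions can be maximized efficiently over the action sets. Let $N$ bound the dimensions, the drain rates, and the reciprocals of the spare capacity and of an accuracy $\delta\le1$. A randomized algorithm is given which runs in time $N^{O(\log N/\delta)}$, up to a polynomial in the input length. It finds a policy whose largest mean buffer content is at most $1+\delta$ times the optimum over all nonanticipative policies, plus $O(\log N)$ times the largest jump. If actions may be split, this $O(\log N)$ becomes $O(1/N)$. Neither heavy traffic nor resource pooling is assumed. The result extends to monotone polyhedral holding costs and to action costs, in comparison with policies whose mean contents are at most $N$. In that generality, removing the additive term for unsplit actions is NP-hard.

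**Key Words.** Dynamic allocation, queueing networks, polynomial decision rules, cutting plane algorithms, generalized fractional programming.

## 1. Introduction

Let $I:=\{1,\ldots,m\}$ be a set of buffers, and let $Q$ be a finite nonempty set of criteria. Events of types $j\in J:=\{1,\ldots,l\}$ occur according to independent Poisson processes, whose rates $\lambda_j>0$ sum to one. Type $j$ has a finite nonempty set $\mathscr A_j\subseteq\mathbb R^m\times\mathbb R^Q$ of actions, with convex hull $\mathscr P_j$. A point of this space is written $y=(r(y),g(y))$, where $r(y)$ is a change of the buffer contents and $g(y)$ is a vector of costs. Units are chosen so that $\|r(a)\|_2\le1$ and $|g_q(a)|\le1$ for all actions $a$ and all $q\in Q$.

A *policy* answers every event of type $j$ at once with a decision $y\in\mathscr P_j$. The decision may depend on the times and types of the events so far and on an independent random seed. The policy is *integral* if its decisions are always actions. The content vector $Z$ starts at zero and jumps to $(Z+r(y))^+$ at an event. Between events, a nonempty buffer $i$ drains at rate $c_i\ge0$. Hence,

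$$Z_i(t)=\sup_{0\le s\le t}\{Y_i(t)-Y_i(s)\},\qquad Y(t):=\sum_{\text{events}\le t}r(y)-ct. \tag{1}$$

We call $Y$ the net input.

Each criterion has a holding cost $f_q:\mathbb R^m\to\mathbb R$. It is the maximum of a given list of affine functions, whose gradients are nonnegative and have coordinate sum at most one. With $\mathbf 1$ the vector of ones, put

$$h_{\theta,\sigma}(\pi):=\max_{q\in Q}\ \limsup_{S\to\infty}\frac1S\,\mathbb E\Big[\int_0^S f_q\big(\theta(Z(t)-\sigma\mathbf 1)^+\big)\,dt+\sum_{\text{events}\le S}g_q(y)\Big]. \tag{2}$$

The true objective is $h_{1,0}$. The parameters $\theta\le1$ and $\sigma\ge0$ express a relative and an absolute tolerance on the contents. Let $\Pi_N$ be the set of policies with $\limsup_{S\to\infty}S^{-1}\int_0^S\mathbb EZ_i(t)\,dt\le N$ for all $i$. We denote by $\vartheta(\mathrm P)$ the value of

$$(\mathrm P)\qquad \inf_{\pi\in\Pi_N}h_{1,0}(\pi).$$

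The following assumptions are made.

(a) With $\mathscr X:=\mathscr P_1\times\cdots\times\mathscr P_l$, the spare capacity
$$\epsilon:=\max_{x\in\mathscr X}\min_{i\in I}\Big\{c_i-\sum_{j\in J}\lambda_jr_i(x_j)\Big\}$$
is positive.

(b) The integer $N\ge2$ is at least $m$, $l$, $|Q|$, $\max_ic_i$, and $1/\epsilon$. Moreover, $1/N\le\theta\le1-1/N$.

(c) The data are rational, the actions have polynomial encoding length, and a linear function can be maximized over each $\mathscr A_j$ in polynomial time. This holds in particular if the actions are listed.

Our main result is Theorem 3.1. Under these assumptions, a randomized algorithm finds a policy $\pi$ and an integral policy $\pi'$ with

$$h_{\theta,0}(\pi)\le\vartheta(\mathrm P)+1/N,\qquad h_{\theta,\sigma}(\pi')\le\vartheta(\mathrm P)+1/N,\qquad \sigma=O(\log N).$$

Its running time is $N^{O(\log N/\log(1/\theta))}$ times a polynomial in the input length. For fixed $\theta$, this is quasipolynomial in $N$, whereas the state space of dynamic programming is exponential in $m$.

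The question comes from Barros and Frenk (Ref. 1). They assign Poisson calls to facilities so as to minimize the largest mean workload. They admit only fixed assignment probabilities, which makes each facility an M/G/1 queue and the problem a generalized fractional program. This restriction can cost a factor of order $m$; see Section 4. Once it is lifted, the queues interact and the formula for the workloads is lost. We show that a finite convex minimax problem of quasipolynomial size still describes the optimum, within the above tolerances.

For dynamic policies, Papadimitriou and Tsitsiklis (Ref. 2) proved that exact control of a different class of networks, the closed multiclass networks, requires exponential time. Maximum-weight policies achieve stability (Ref. 3). Related routing rules are asymptotically optimal for a fixed system in heavy traffic under a resource pooling condition (Ref. 4; see also Ref. 5). Ata and Kasikaralar (Ref. 6) treat large parallel-server systems numerically through a diffusion approximation. For balancing unit jobs on a regular graph, Bansal and Feldheim (Ref. 7) come within a polylogarithmic factor of the optimum. Among general methods, the bounds for multistage cutting plane algorithms are exponential in the state dimension (Ref. 8). The sampling methods of Ref. 9 are polynomial for a fixed number of stages, and those of Ref. 10 for optimal stopping are polynomial for a fixed accuracy. We know of no earlier guarantee like ours in time subexponential in $m$, even for the model of Ref. 1.

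The main idea is the following. Delete each event independently with probability $1-\theta$, and let a good policy control the remaining events on a clock slowed by the factor $\theta$. It then faces its usual input. Averaging its decisions over the deletions gives a policy for the full input, whose mean contents are larger by at most the factor $1/\theta$. The averaged decisions are very close to polynomials of logarithmic degree in the past events, however complicated the original policy was. The best such polynomials solve a convex program.

Several ingredients are known. Polynomial decision rules are used in stochastic programming (Ref. 11). The passage from stability under noise to low degree comes from learning theory (Refs. 12 and 13), and the smoothing effect of thinning underlies Mehler's formula for Poisson processes (Ref. 14). Our rounding combines Ref. 15 with the halving method of Ref. 16. The new point is that, in a Poisson network, this smoothing costs only a rescaling of the buffers.

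Section 2 proves that good polynomial rules exist. Section 3 computes one and turns it into a policy. Section 4 gives the applications and the hardness result.

## 2. Polynomial Decision Rules

From now on, $\|\cdot\|$ is the maximum norm and the constants in $O(\cdot)$ are absolute. Until the end of the proof of Theorem 3.1, $N$ is assumed to exceed a suitable absolute constant. Each $f_q$ is convex, nondecreasing, and 1-Lipschitz for $\|\cdot\|$.

We use Kingman's inequality (Ref. 17). If $X_1,X_2,\ldots$ are independent and identically distributed with negative mean and finite variance, then

$$\mathbb E\sup_{k\ge0}(X_1+\cdots+X_k)\le\operatorname{Var}(X_1)/(2|\mathbb EX_1|). \tag{3}$$

By refining a time grid, the same bound holds for a compound Poisson process with drift, with mean and variance taken per unit time.

Let $x^0\in\mathscr X$ attain the maximum in (a). By (1), (3), and time reversal, the policy which always decides $x_j^0$ has $\mathbb EZ_i(t)\le1/(2\epsilon)$. Thus, $\Pi_N$ is nonempty, and

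$$\max_qf_q(0)-1\le\vartheta(\mathrm P)\le\max_qf_q(0)+N^2+1. \tag{4}$$

We fix the parameters

$$T:=N^{64},\quad \tau:=N^{-65},\quad n:=T/\tau,\quad \gamma:=N^{-3},\quad d:=\Big\lceil\frac{600\log N}{\log(1/\theta)}\Big\rceil. \tag{5}$$

Consider $n$ consecutive time slots of length $u\in\{\theta\tau,\tau\}$. Let $\xi_k$ be the type of the first event in slot $k$, with $\xi_k:=0$ if there is none. These symbols are independent, and $\Pr\{\xi_k=j\}=(1-e^{-u})\lambda_j$. Let $\nu_k$ be the number of events in slot $k$, and let $R:=\sum_k(\nu_k-1)^+$ count the events which are not first in their slot. Since $\mathbb E\,\nu_k(\nu_k-1)=u^2$,

$$\mathbb ER\le\mathbb ER^2\le nu^2+(nu^2)^2\le2/N. \tag{6}$$

A *rule* $x$ is a family of functions $x_j^k(\xi_1,\ldots,\xi_{k-1})\in\mathbb R^m\times\mathbb R^Q$, with $1\le k\le n$ and $j\in J$. It is *feasible* if every $x_j^k$ takes its values in $\mathscr P_j$. Its decision in slot $k$ is $y^k:=x^k_{\xi_k}$, where $x_0^k:=0$. Its contents are $z^0:=0$ and $z^k:=(z^{k-1}+r(y^k)-uc)^+$, that is,

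$$z_i^k=\max_{0\le k'\le k}\ \sum_{k'<k''\le k}\big(r_i(y^{k''})-uc_i\big). \tag{7}$$

In particular, $z_i^k$ is a nonnegative convex function of the rule. The feasible rules form a compact convex set of finite dimension. For slot length $\theta\tau$, we evaluate a rule by

$$G_q(x):=\mathbb E\Big[\frac1n\sum_{k=1}^nf_q(z^{k-1})+\frac1{\theta T}\sum_{k=1}^ng_q(y^k)\Big].$$

For slot length $\tau$, we use

$$H_q(x):=\mathbb E\Big[\frac1n\sum_{k=1}^nf_q(\theta z^{k-1})+\frac1T\sum_{k=1}^ng_q(y^k)\Big].$$

The first step replaces the infinite horizon by a finite one.

**Lemma 2.1.** For slot length $\theta\tau$, there is a feasible rule with $G_q(x)\le\vartheta(\mathrm P)+O(1/N)$ for all $q$ and $\mathbb E\|z^k\|\le2N^2$ for all $k$.

**Proof.** Choose $\pi\in\Pi_N$ with $h_{1,0}(\pi)\le\vartheta(\mathrm P)+1/N$. Let the slots begin at an independent time $s$, uniform on $[0,S]$. Let $\hat y^k$ be the decision of $\pi$ at the first event of slot $k$, or zero if the slot is empty.

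The symbols after slot $k$ are independent of $(\hat y^k,\xi_1,\ldots,\xi_k)$. Hence, $y^k:=\mathbb E[\hat y^k\mid\xi]$ depends only on $\xi_1,\ldots,\xi_k$. It lies in $\mathscr P_j$ if $\xi_k=j$, and it vanishes if $\xi_k=0$. So it defines a feasible rule. By (1), (7), and Jensen's inequality,

$$z^k\le\mathbb E[Z(s+k\theta\tau)+R\mathbf 1\mid\xi].$$

As $S\to\infty$, this gives $\mathbb E\|z^k\|\le mN+\mathbb ER+o(1)$. Since $f_q(Z(t))\ge f_q(0)$, it also gives

$$\mathbb Ef_q(z^k)\le\frac1S\int_0^{S+\theta T}\mathbb Ef_q(Z(t))\,dt+\mathbb ER+o(1).$$

An event at a time in $[\theta T,S]$ falls in one of the slots with probability $\theta T/S$. The other events before time $S+\theta T$ do so with at most this probability, and their expected number is $2\theta T$. Therefore,

$$\frac1{\theta T}\,\mathbb E\sum_kg_q(y^k)\le\frac1S\,\mathbb E\sum_{\text{events}\le S+\theta T}g_q(y)+\mathbb ER+o(1).$$

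Combining these inequalities with (6) proves the lemma for large $S$. □

Our policy will restart a rule periodically. The cost of the work left at a restart depends on its second moment, about which Lemma 2.1 says nothing. The next lemma supplies the missing bound.

**Lemma 2.2.** For slot length $\theta\tau$, there is a feasible rule with $G_q(x)\le\vartheta(\mathrm P)+O(1/N)$ for all $q$ and $\mathbb E\|z^n\|^2=O(N^{55})$.

**Proof.** Fix a probability vector $\alpha$ on $Q$, and put

$$C:=\gamma\|z^n\|+\sum_{q}\alpha_q\sum_{k=1}^n\Big[\frac{f_q(z^{k-1})-f_q(0)}n+\frac{g_q(y^k)+1_{\{\xi_k\ne0\}}}{\theta T}\Big].$$

For feasible rules, $C\ge\gamma\|z^n\|$. Also, $\mathbb EC$ differs from $\sum_q\alpha_qG_q+\gamma\mathbb E\|z^n\|$ by a constant which does not depend on the rule. Choose a feasible rule minimizing $\mathbb EC$. Comparison with the rule of Lemma 2.1 shows that it satisfies

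$$\sum_q\alpha_qG_q\le\vartheta(\mathrm P)+O(1/N),\qquad \mathbb EC=O(N^2).$$

We claim that $C$ is concentrated under this rule. Let $V_k(z)$ be the least expected value, starting from $z^k=z$, of the terminal term of $C$ and the terms with index larger than $k$. Applying the same decisions to two initial states never increases their distance. Hence, $V_k$ is 2-Lipschitz.

All symbol sequences have positive probability, so the optimal rule is optimal after every history. Thus, $\mathbb E[C\mid\xi_1,\ldots,\xi_k]$ is the sum of $V_k(z^k)$, an action term in $[0,1]$, and terms determined before slot $k$. Changing $\xi_k$ from $0$ to $j$ moves $z^k$ by at most one. It therefore changes this conditional expectation by at most three.

It follows that the $k$th martingale difference of $C$ has the form $X_k-\mathbb E[X_k\mid\xi_1,\ldots,\xi_{k-1}]$, with $|X_k|\le3\cdot1_{\{\xi_k\ne0\}}$. Recall that $e^v\le1+v+v^2$ for $|v|\le1$. So the conditional moment generating function of this difference at $v\in[0,1/3]$ is at most $\exp(9v^2\tau)$. Multiplying over $k$, with $v=1/(3\sqrt T)$, yields

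$$\mathbb E\exp\big((C-\mathbb EC)/(3\sqrt T)\big)\le e.$$

Consequently, $\mathbb EC^3=O(T^{3/2})$, and by the Cauchy–Schwarz inequality,

$$\mathbb E\|z^n\|^2\le\gamma^{-2}(\mathbb EC\cdot\mathbb EC^3)^{1/2}=O(N^7T^{3/4})=O(N^{55}).$$

This bound does not depend on $\alpha$. The feasible rules satisfying it form a compact convex set, on which the $G_q$ are convex and continuous. The minimax theorem now gives one rule which works for all $q$. □

We come to the thinning step. Put $p:=1-e^{-\tau}$ and $\omega:=(1-e^{-\theta\tau})/p$. Concavity of $1-e^{-u}$, the inequality $p\ge\tau/(1+\tau)$, and (b) give

$$\theta\le\omega\le\theta(1+\tau)\le\sqrt\theta. \tag{8}$$

Let $\xi$ be the symbols for slot length $\tau$. Form $\xi'$ by keeping each symbol independently with probability $\omega$ and replacing it by zero otherwise. Then $\xi'$ has the law of the symbols for slot length $\theta\tau$. Given a feasible rule $x$ for the latter, define

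$$\bar x_j^k(\xi_1,\ldots,\xi_{k-1}):=\mathbb E\big[x_j^k(\xi_1',\ldots,\xi_{k-1}')\mid\xi\big].$$

This is a feasible rule for slot length $\tau$. We write $y^k,z^k$ for the decisions and contents of $x$ on $\xi'$, and $\bar y^k,\bar z^k$ for those of $\bar x$ on $\xi$.

**Lemma 2.3.** We have $H_q(\bar x)\le G_q(x)+\tau$ for all $q$, and $\mathbb E\|\bar z^n\|^2\le N^2\,\mathbb E\|z^n\|^2$.

**Proof.** The deletion in slot $k$ is independent of the earlier deletions. Hence, $\mathbb E[y^k\mid\xi]=\omega\bar y^k$. Since $c\ge0$ and $\omega\ge\theta$,

$$\omega\big(r(\bar y^k)-\tau c\big)\le\mathbb E\big[r(y^k)-\theta\tau c\mid\xi\big].$$

By (7), this implies

$$\theta\bar z^k\le\omega\bar z^k\le\mathbb E[z^k\mid\xi].$$

Jensen's inequality gives $\mathbb Ef_q(\theta\bar z^k)\le\mathbb Ef_q(z^k)$. Together with $\theta\ge1/N$, it also gives the second assertion. Finally, the action part of $H_q(\bar x)$ is $\theta/\omega$ times that of $G_q(x)$. The latter lies in $[-1,1]$, so the two differ by at most $\tau$, by (8). □

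Thinning has thus cost only the factor $\theta$. In return, it removes almost all interactions between many slots.

**Lemma 2.4.** Let $\varphi$ be a function of $\xi_1',\ldots,\xi_k'$ with $|\varphi|\le1$, and let $\bar\varphi:=\mathbb E[\varphi\mid\xi]$. For $K\subseteq\{1,\ldots,k\}$ with $|K|\le d$, there are functions $\bar\varphi_K$ of $(\xi_{k'})_{k'\in K}$ such that $|\bar\varphi_K|\le2^d$ and

$$\mathbb E\Big(\bar\varphi-\sum_{|K|\le d}\bar\varphi_K\Big)^2\le N^{-300}.$$

**Proof.** Consider first one slot, and write $\Gamma\varphi:=\mathbb E[\varphi(\xi_1')\mid\xi_1]$. The operator $\Gamma$ preserves constants and means. To compare variances, we may assume $\varphi(0)=0$, in which case $\Gamma\varphi=\omega\varphi$. With $M_1:=\sum_j\lambda_j\varphi(j)$ and $M_2:=\sum_j\lambda_j\varphi(j)^2$,

$$\operatorname{Var}(\Gamma\varphi)=\omega^2(pM_2-p^2M_1^2)\le\omega(\omega pM_2-\omega^2p^2M_1^2)=\omega\operatorname{Var}\varphi(\xi_1').$$

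So $\Gamma$ has $L^2$-norm at most $\sqrt\omega$ on functions of mean zero.

For $k$ slots, use the Hoeffding decomposition (Ref. 18, Section 8.3). Under either product law, $L^2$ is an orthogonal sum of spaces indexed by the sets $K$. The space for $K$ is the tensor product of the mean-zero functions in the slots of $K$ and the constants in the other slots.

The map $\varphi\mapsto\bar\varphi$ is $\Gamma^{\otimes k}$. It sends the space for $K$ under one law to the space for $K$ under the other, with norm at most $\omega^{|K|/2}$. The components of $\bar\varphi$ with $|K|>d$ thus have total squared norm at most

$$\omega^d\le\theta^{d/2}\le N^{-300}.$$

Each remaining component equals $\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\,\mathbb E[\bar\varphi\mid(\xi_{k'})_{k'\in K'}]$ and is therefore bounded by $2^d$. □

Call a rule *polynomial* if each coordinate of each $x_j^k$ is a sum, over $K\subseteq\{1,\ldots,k-1\}$ with $|K|\le d$, of a function of the symbols in $K$ bounded by $2^d$. Storing these functions as tables, we parametrize the polynomial rules linearly by a box

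$$\mathscr B:=[-2^d,2^d]^M,\qquad M=N^{O(d)}.$$

Polynomial rules need not be feasible. For any rule, define the random variable

$$\rho:=\sum_{k,j}\operatorname{dist}(x_j^k,\mathscr P_j),$$

with distances in the maximum norm. For slot length $\tau$, put

$$\Psi_q(x):=H_q(x)+N^{-58}\,\mathbb E\|z^n\|^2+N^2\,\mathbb E\rho^2,\qquad \Psi(x):=\max_{q\in Q}\Psi_q(x). \tag{9}$$

These functions are convex. Identifying a point of $\mathscr B$ with its rule, we arrive at the finite minimax problem

$$(\mathrm P_d)\qquad\min_{x\in\mathscr B}\Psi(x).$$

**Proposition 2.1.** The value of $(\mathrm P_d)$ is at most $\vartheta(\mathrm P)+O(1/N)$.

**Proof.** Apply Lemma 2.3 to the rule of Lemma 2.2. The resulting feasible rule $\bar x$ has $H_q(\bar x)\le\vartheta(\mathrm P)+O(1/N)$ and $\mathbb E\|\bar z^n\|^2=O(N^{57})$.

Approximate each of its at most $2nN^2$ coordinate functions by Lemma 2.4. This gives a polynomial rule $x$ for which $\Delta:=\sum_{k,j}\|x_j^k-\bar x_j^k\|$ satisfies

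$$\mathbb E\Delta^2\le(2nN^2)^2N^{-300}=4N^{-38}.$$

Clearly, $\rho\le\Delta$. By (7), $\|z^k-\bar z^k\|\le\Delta$ for every $k$. The total action costs also differ by at most $\Delta$. Hence, $H_q(x)\le H_q(\bar x)+2\mathbb E\Delta$, and both penalty terms in (9) are $O(1/N)$. □

## 3. Cutting Plane Algorithm

We first describe the policy $\pi(x)$ associated with a rule $x$. Divide time into periods of length $T$, and divide each period into $n$ slots. The symbols are recorded afresh in each period. An event of type $j$ in slot $k$ receives the decision

$$(1-\gamma)\hat x_j^k+\gamma x_j^0, \tag{10}$$

where $\hat x_j^k$ is a point of $\mathscr P_j$ nearest to $x_j^k(\xi_1,\ldots,\xi_{k-1})$, selected in a fixed way. The small share given to $x^0$ clears the work left from earlier periods.

By (c) and the equivalence of optimization and separation (Ref. 19, Chapter 6), one can compute in polynomial time the point $x^0$, nearest points of $\mathscr P_j$, and subgradients of the distance to $\mathscr P_j$. One can also write a point of $\mathscr P_j$ as a convex combination of at most $2N+1$ actions.

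To obtain an integral policy, we use the following theorem of Alweiss, Liu, and Sawhney (Ref. 15). Let at most $t$ vectors in $\mathbb R^{m'}$, of Euclidean norm at most one, be fixed in advance and revealed one by one. Given $0<\beta\le1/2$, a randomized polynomial-time algorithm gives each vector a sign on arrival so that, with probability at least $1-\beta$, all signed partial sums have maximum norm $O(\log(m't/\beta))$.

For a decision $y$, write $\tilde y:=(r(y),g(y)/N)$. If decisions $y$ are replaced by actions $a$, let

$$D(t):=\sum_{\text{events}\le t}(\tilde a-\tilde y).$$

**Lemma 3.1.** For some $\sigma=O(\log N)$, the decisions (10) can be rounded online to actions, separately in each period, with the following property. Let $F$ be the least nonnegative number such that $\|D(t)-D(s)\|\le\sigma+F$ for all $s,t$ in a given period, endpoints included. Then $\mathbb EF^2=O(N^{-2})$. The time per event is polynomial in $N$, the input length, and the length of the decision.

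**Proof.** Choose $b$ with $T^2\le2^b<2T^2$, and start $b$ independent copies of the signing algorithm with $\beta=T^{-3}$.

For each of the first $3T$ events of the period, write its decision $y$ as a convex combination of at most $2N+1$ actions. Rounding the weights gives a list of $2^b$ actions whose mean is within $(2N+1)/T^2$ of $y$.

For $k=b,\ldots,1$, split the current list of length $2^k$ into pairs $(a,a')$. Pass each vector $(\tilde a-\tilde a')/4$, which has Euclidean norm at most one, to copy $k$. Keep $a$ if the sign is positive, and keep $a'$ otherwise. The mean of the vectors $\tilde a$ in the list changes by $2^{2-k}$ times the sum of the signed vectors. The last remaining action is used. After $3T$ events, or after a copy fails, arbitrary actions are used.

The decisions (10) depend only on the events. Hence, given the events and the seeds of the copies $k'>k$, the input of copy $k$ is fixed in advance. Its length is $N^{O(1)}$. If no copy fails, the accumulated error over the first $3T$ events is at all times at most

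$$3(2N+1)/T+\sum_{k=1}^b2^{2-k}\,O(\log N)=O(\log N).$$

Let $\sigma$ be twice this bound. If $\nu$ is the number of events in the period, then always $F\le2\nu$. Since $\nu$ is Poisson with mean $T$,

$$\mathbb EF^2\le36T^2\,bT^{-3}+4\,\mathbb E[\nu^21_{\{\nu>3T\}}]=O(N^{-2}).\qquad\square$$

Denote the rounded policy by $\pi'(x)$.

**Proposition 3.1.** If $\Psi(x)\le\vartheta(\mathrm P)+1$, then $h_{\theta,0}(\pi(x))$ and $h_{\theta,\sigma}(\pi'(x))$ are at most $\Psi(x)+O(1/N)$.

**Proof.** We treat $\pi'(x)$. The proof for $\pi(x)$ is the same, with $D=0$ and $\sigma=F=0$.

Let $\hat Y$ and $Y^0$ be the net inputs of the decisions $\hat x_j^k$ and $x_j^0$, and let $\kappa:=\gamma/(2N)$. The net input of $\pi'(x)$ is

$$Y(t)=\big[(1-\gamma)\hat Y(t)+r(D(t))-\kappa t\mathbf 1\big]+\gamma\big[Y^0(t)+t\mathbf 1/(2N)\big]. \tag{11}$$

Let $Z^0$ be the content process which (1) associates with the last bracket. Each coordinate of that bracket has drift at most $-1/(2N)$ and variance at most one per unit time. By (3),

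$$\gamma\,\mathbb E\|Z^0(t)\|\le\gamma mN\le1/N. \tag{12}$$

Let $U(t)$ be given by (1) for $\hat Y$, with $s$ restricted to the period containing $t$. Suppose that $t$ lies in slot $k$. The first events of slots before $k$ which fall in $(s,t]$ are those of a block of slots ending with slot $k-1$. The length of this block exceeds $t-s$ by at most $\tau$. By (7), with $z^k$ the contents of the rule $x$ in this period,

$$U(t)\le z^{k-1}+(\rho+R+\nu_k+N\tau)\mathbf 1. \tag{13}$$

In the same way, $U\le z^n+(\rho+R+N\tau)\mathbf 1$ at the end of the period.

Associate with each period the variable

$$L:=\|z^n\|+\rho+R+N\tau+\sigma+F.$$

These variables are independent and identically distributed, and

$$\mathbb EL^2=O\big(\mathbb E\|z^n\|^2+\mathbb E\rho^2+\log^2N\big). \tag{14}$$

Let $B(t)$ be the content of an auxiliary buffer which starts empty, receives $L$ at the end of each period, and drains at rate $\kappa$. Split any interval $(s,t]$ at the ends of periods. A piece which ends with a period contributes at most that period's $L$ to each coordinate of $(1-\gamma)\hat Y+r(D)$. The last piece contributes at most $U(t)+(\sigma+F)\mathbf 1$. So (1) and (11) give

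$$(Z(t)-\sigma\mathbf 1)^+\le U(t)+(F+B(t))\mathbf 1+\gamma Z^0(t). \tag{15}$$

We next bound $B$. For every $q$, we have $H_q(x)\ge f_q(0)-1-\mathbb E\rho$. Together with (4), (9), and the hypothesis, this gives $\mathbb E\|z^n\|^2=O(N^{60})$ and $\mathbb E\rho^2=O(1)$. Hence, $\mathbb EL=O(N^{30})$, which is at most $\kappa T/2=N^{60}/4$.

By (3), the content $B^-$ just before the end of a period has mean at most $\mathbb EL^2/(\kappa T)$. It is independent of that period's $L$. Now $B^2$ decreases at rate $2\kappa B$ and jumps by $2B^-L+L^2$. Therefore,

$$\limsup_{S\to\infty}\frac1S\int_0^S\mathbb EB(t)\,dt\le\frac{2\,\mathbb EL\cdot\mathbb EL^2/(\kappa T)+\mathbb EL^2}{2\kappa T}\le2N^{-60}\,\mathbb EL^2. \tag{16}$$

Finally, by (10) and Lemma 3.1, the action cost for criterion $q$ in a period with $\nu$ events is at most

$$\sum_kg_q(y^k)+\rho+R+2\gamma\nu+N(\sigma+F).$$

Insert this bound and (15) into (2). Since $f_q$ is nondecreasing and 1-Lipschitz, (6), (12)–(14), (16), and Lemma 3.1 yield

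$$h_{\theta,\sigma}(\pi'(x))\le\max_qH_q(x)+2\mathbb E\rho+O(N^{-60})\big(\mathbb E\|z^n\|^2+\mathbb E\rho^2\big)+O(1/N).$$

As $2\rho\le N\rho^2+1/N$, the right side is at most $\Psi(x)+O(1/N)$. □

It remains to solve $(\mathrm P_d)$. We replace the expectations by sample means and use the ellipsoid method, which needs only polynomially many cuts in the dimension $M$.

**Cutting Plane Algorithm**

Step 1. Compute $x^0$. Draw $N^{O(d)}$ independent symbol sequences for slot length $\tau$.

Step 2. Let $\hat\Psi_q$ be the sample mean corresponding to $\Psi_q$, and let $\hat\Psi:=\max_q\hat\Psi_q$.

Step 3. Minimize $\hat\Psi$ over $\mathscr B$ to accuracy $1/N$ by the ellipsoid method. At a center outside $\mathscr B$, cut with a violated bound. At a center in $\mathscr B$, cut with a subgradient of an active $\hat\Psi_q$.

Step 4. Return the resulting rule $x$, the value $\hat\Psi(x)$, and the policies $\pi(x)$ and $\pi'(x)$.

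**Theorem 3.1.** Assume (a)–(c). There is a randomized algorithm which, with probability at least $1-2^{-N}$, returns a number $\hat\mu$, a policy $\pi$, and an integral policy $\pi'$ such that

$$\max\{h_{\theta,0}(\pi),\,h_{\theta,\sigma}(\pi')\}\le\hat\mu\le\vartheta(\mathrm P)+1/N,\qquad\sigma=O(\log N).$$

Its running time, and the time used by the policies per event, are at most $N^{O(\log N/\log(1/\theta))}$ times a polynomial in the input length.

**Proof.** Fix a symbol sequence. The integrand defining $\Psi_q-f_q(0)$ is convex on $\mathscr B$. By (7), its absolute value and its Lipschitz constant are at most $N^{O(d)}$. Hence, $\mathscr B$ contains a grid of $\exp(N^{O(d)})$ points such that moving to the nearest grid point changes each integrand by at most $1/(4N)$.

Apply Hoeffding's inequality to each grid point and each $q$. With $N^{O(d)}$ samples, we obtain $|\hat\Psi-\Psi|\le1/N$ on all of $\mathscr B$, except with probability $2^{-N-1}$. Rounding the sampling probabilities to $N^{O(d)}$ bits adds at most $2^{-N-1}$ to this probability.

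Values and subgradients of $\hat\Psi$ are computable in time polynomial in $N^d$, the input length, and the length of the argument. The ellipsoid method (Ref. 19, Chapter 4) therefore performs Step 3 within the stated time. Evaluating (10) and rounding it take time of the same form. By Proposition 2.1, the output satisfies

$$\Psi(x)\le\hat\Psi(x)+1/N\le\vartheta(\mathrm P)+O(1/N).$$

Let $\hat\mu$ be $\hat\Psi(x)$ plus a suitable constant multiple of $1/N$. Proposition 3.1 then gives the assertion, with $O(1/N)$ in place of $1/N$.

To finish, run the algorithm with a sufficiently large constant multiple of $N$. This preserves (b), enlarges $\Pi_N$, and leaves the orders of $\sigma$ and of the exponent unchanged. □

## 4. Allocation Problems and Generalized Fractional Programs

For the usual objectives, the restriction to $\Pi_N$ can be removed. Put

$$W(\pi):=\max_{i\in I}\ \limsup_{S\to\infty}\frac1S\int_0^S\mathbb EZ_i(t)\,dt,$$

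and let $W^*$ be the infimum of $W$ over all policies, integral or not.

**Corollary 4.1.** Assume (a) and (c). Let $0<\delta\le1$, and let $N$ be an integer which is at least $m$, $l$, $\max_ic_i$, $1/\epsilon$, and $1+1/\delta$. With probability at least $1-2^{-N}$, one can find a policy $\pi$ and an integral policy $\pi'$ with

$$W(\pi)\le(1+\delta)W^*+2/N,\qquad W(\pi')\le(1+\delta)W^*+O(\log N).$$

The time is $N^{O(\log N/\delta)}$ times a polynomial in the input length. The same holds for the long-run mean of $\sum_i\alpha_iZ_i$, with positive weights summing to one, if also $N\ge1/(\epsilon\min_i\alpha_i)$.

**Proof.** Take $\theta=1/(1+\delta)$, no action costs, and the criteria $f_i(z)=z_i$. In the second case, take the single criterion $\sum_i\alpha_iz_i$. The constant policy $x^0$ has value at most $1/(2\epsilon)$, and every policy which is at least as good lies in $\Pi_N$. So $\vartheta(\mathrm P)$ is the unrestricted infimum. Now apply Theorem 3.1 and the inequality $Z_i\le\sigma+(Z_i-\sigma)^+$. □

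As an example, consider an open multiclass network with Poisson arrivals and preemptive exponential servers. Assume that each service rate depends only on the server, and that the controller chooses the routes among the permitted ones. The events are the arrivals and the potential service completions. At a potential completion, the actions are to do nothing, or to take a job from an eligible buffer and send it to a permitted next buffer or, where allowed, out of the network. All increments have Euclidean norm at most $\sqrt2$.

Every policy of this network is a policy in our sense. Conversely, an integral policy is implemented by letting each server work on the buffer it would select if its clock rang at that moment. If that buffer is empty, the clock is simulated and no job moves. The true queue lengths then never exceed $Z$. Hence, if (a) holds, Corollary 4.1 applies with an additive term of $O(\log N)$ jobs, for any topology.

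Theorem 3.1 also supplies an approximate version of the parametric subproblem of generalized fractional programming (Refs. 1 and 20), with policies as the variables. Let $u_q(\pi)$ be the upper long-run mean of $\langle\alpha^q,Z\rangle$, where $\alpha^q\ge0$ has coordinate sum at most one. Let the actions carry rewards $b_q\in[0,1]$, and let $v_q(\pi)$ be the lower long-run mean reward rate. Ratios $u_q/v_q$ of this kind express mean delays through Little's formula. For $0<\beta\le1$, consider

$$\inf\Big\{\max_qu_q(\pi)/v_q(\pi)\ \Big|\ \pi\in\Pi_N,\ v_q(\pi)\ge\beta\text{ for all }q\Big\}.$$

Let $N$ be at least twice the number of ratios. For a parameter $\mu\ge0$, introduce two criteria for each ratio. The first has holding cost $\langle\alpha^q,z\rangle/(1+\mu)$ and action cost $-\mu b_q/(1+\mu)$. The second has only the action cost $\beta-b_q$.

If $\mu$ exceeds the optimal ratio, then $\vartheta(\mathrm P)\le0$, and so $\hat\mu\le1/N$. Conversely, suppose that $\hat\mu\le1/N$. The reward rates of the returned policy $\pi$ converge, since its periods are independent and identically distributed. Therefore,

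$$v_q(\pi)\ge\beta-1/N,\qquad\theta u_q(\pi)\le\mu v_q(\pi)+(1+\mu)/N,\qquad\text{for all }q.$$

The next result shows that the shift $\sigma$ in Theorem 3.1 cannot be set to zero unless NP has randomized quasipolynomial algorithms. This remains so when the comparison is with integral policies only.

**Proposition 4.1.** For instances satisfying (a)–(c), with $N$ given in unary, it is NP-hard to distinguish the following cases:

(i) Some integral policy in $\Pi_N$ has $h_{1,0}\le0$.

(ii) Every integral policy has $h_{4/5,0}>1/N$.

**Proof.** Given a graph on $m$ vertices and $1\le k\le m$, it is NP-hard to distinguish independence number at least $k$ from independence number below $k/16$ (Ref. 21).

Take one buffer for each vertex, with drain rate $1/m$, and a single stream. An action either does nothing or inserts one unit in one buffer. Put $N:=200m$. The first criterion has no action cost. Its holding cost is the maximum of zero, of $(z_i-1)/2$ over the vertices, and of $(z_i+z_{i'}-1)/2$ over the edges. The second criterion has no holding cost. It charges $k/(2m)$ per event and refunds one per insertion.

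Suppose that there is an independent set of size $k$. At each event, select one of its vertices uniformly, and insert a unit if that buffer is empty. The contents stay at most one, and the holding cost is zero. The insertion rate is $k/(m+k)\ge k/(2m)$. So (i) holds.

Suppose now that an integral policy has $h_{4/5,0}\le1/N$, and let $K(t):=\{i\mid Z_i(t)>3/4\}$. An insertion raises $(Z_i-3/4)^+$ by at least $1/4$. Hence,

$$\int_0^S|K(t)|\,dt\ge(m/4)\cdot(\text{number of insertions up to }S)-m\sum_iZ_i(S).$$

By the first criterion, $\mathbb E\sum_iZ_i(S)$ is bounded along some sequence $S\to\infty$. By the second, the time average of $\mathbb E|K(t)|$ along this sequence is at least $k/8-m/(4N)-o(1)$.

Whenever $K(t)$ contains an edge, the holding cost at $(4/5)Z(t)$ is at least $1/10$. The expected fraction of such times is thus at most $10/N+o(1)$. Therefore, the independence number is at least $k/8-11m/N\ge k/16$. So independence number below $k/16$ implies (ii). □

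We end with the model of Ref. 1. Demand point $j$ generates calls at rate $\lambda_j$, now in arbitrary time units. A call must be assigned on arrival, and it brings $s_{ij}>0$ units of work to facility $i$. Each facility works at unit speed. If calls are assigned with fixed probabilities $x_{ij}$, the mean workload of facility $i$ is

$$\frac{\frac12\sum_j\lambda_js_{ij}^2x_{ij}}{1-\sum_j\lambda_js_{ij}x_{ij}},$$

provided the denominator is positive. Let $\epsilon_0$ be the maximum over $x$ of the smallest denominator. The fractional program of Ref. 1 is feasible exactly when $\epsilon_0>0$.

To see what fixed probabilities can lose, take one demand point with rate $m(1-\epsilon_0)$ and all $s_{i1}=1$. The fractional program has value $(1-\epsilon_0)/(2\epsilon_0)$. By (3), cyclic assignment gives mean workload at most $1/2+1/(2m\epsilon_0)$. For small $\epsilon_0$, this is better by a factor close to $m$.

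Put $\Lambda:=\sum_j\lambda_j$ and $s:=\max_{i,j}s_{ij}$.

**Corollary 4.2.** Let the data be rational, with $\epsilon_0>0$ and $0<\delta\le1$, and let

$$N:=\lceil m+l+\Lambda s/\epsilon_0+1/\delta\rceil.$$

In time $N^{O(\log N/\delta)}$ times a polynomial in the input length, one can find with probability at least $1-2^{-N}$ a dynamic assignment of whole calls such that

$$W(\pi')\le(1+\delta)W^*+O(s\log N).$$

If, in addition, $\epsilon_0\le1/2$ and $\Lambda s\,\epsilon_0\log N\le\delta$, then $W(\pi')\le(1+O(\delta))W^*$.

**Proof.** Measure work in units of $s$ and time in units of $1/\Lambda$. Then $c_i=1/(\Lambda s)$ and $\epsilon=\epsilon_0/(\Lambda s)$. If $c_i\le2$, Corollary 4.1 applies. If $c_i>2$, compare each facility with a buffer receiving one unit at every call. By (3), every policy then has mean workloads below one unit. This proves the first assertion.

For the second, return to the original units. By linear programming duality, there is a probability vector $\alpha$ such that the numbers $t_j:=\min_i\alpha_is_{ij}$ satisfy $\sum_j\lambda_jt_j=1-\epsilon_0$. By (1), under every policy, $\sum_i\alpha_iZ_i$ dominates the workload of a single M/G/1 queue with service times $t_j$. The Pollaczek–Khinchine formula and the Cauchy–Schwarz inequality give

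$$W^*\ge\frac{\sum_j\lambda_jt_j^2}{2\epsilon_0}\ge\frac{(1-\epsilon_0)^2}{2\Lambda\epsilon_0}.$$

Under the additional assumptions, it follows that $s\log N\le8\delta W^*$. □

The exponents in (5) were chosen to keep the proofs short, and the algorithm is not proposed for practical use in this form. The proof needs the effect of an action to be known when the action is chosen, so it does not cover random service requirements revealed only after assignment. We leave open whether polynomial time is possible for fixed $\delta$.
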